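# Flat Likelihood Traps with Exponentially Long Exits at Hidden Degree Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferudun found finite nonglobal local maxima of the likelihood of binary restricted Boltzmann machines with hidden degree three. They can be left along a short path on which the likelihood never decreases. We show that this is unavoidable at hidden degree three. On any graph and for any data, every finite nonglobal local maximum $\theta$ has such an exit of length at most $2\|\theta\|_\infty+1$, and almost every data law has no such maximum.

At hidden degree four we construct, for every $k$, a machine with $O(k)$ units and bounded bandwidth, realizable full-support data, and a finite local maximum with deficit proportional to $k$. A nondecreasing path with bounded parameters joins it to a global maximum. Yet every path from it to a higher likelihood either loses more than an absolute constant or has length $\Omega(2^k)$. Deciding whether a given local maximum has an exit is PSPACE-hard at hidden degree four. Our graphs contain cycles, and the lower bounds concern paths from the displayed maxima, not random initialization.

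## 1 The model and the long exits

Fix a bipartite allowed graph with visible set $V$. All spins lie in $\{-1,1\}$. The biases and the weights of allowed edges are free real parameters, and they may vanish. The visible law of the restricted Boltzmann machine (RBM) is

$$p_\theta(x)\propto\exp\Big\{a\cdot x+\sum_h g_h(x)\Big\},\qquad g_h(x)=\log\cosh\Big(c_h+\sum_{i\in N(h)}w_{hi}x_i\Big),$$

where $N(h)$ is the neighborhood of the hidden unit $h$. For a data law $q$, put $\ell_q(\theta)=\mathbb E_q\log p_\theta(X)$.

A *trap* is a finite nonglobal local maximum of $\ell_q$ in these raw parameters. An *exit* from a trap is a continuous path starting there along which $\ell_q$ is nondecreasing and not constant. Lengths are Euclidean. The traps of Ferudun [1] have exits obtained by shrinking one weight. We ask how long the shortest exit can be.

To include discrete methods that accept small losses, call $\theta_0,\dots,\theta_T$ an *$\varepsilon$-escape* from $\theta_0$ if, for all relevant $i$,

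$$\|\theta_{i+1}-\theta_i\|_\infty\le\tfrac1{60},\qquad \ell_q(\theta_i)\ge\ell_q(\theta_0)-\varepsilon,\qquad \ell_q(\theta_T)>\ell_q(\theta_0).$$

All coordinates may move at every step. Write

$$\Delta(\rho)=\tfrac12\big[(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\big].$$

**Theorem 1.** *There are absolute constants $\varepsilon>0$, $\rho\in(0,1)$ and $M$ with the following property. For every $k\ge1$ there is a connected allowed graph with at most $Mk$ vertices, hidden degrees at most four, visible degrees at most six and bandwidth at most $M$. It has a full-support empirical law $q$ and a trap $\theta_0$, with deficit $k\Delta(\rho)$ from the global maximum, such that:*

*(a) Some exit from $\theta_0$ stays in the box $\|\theta\|_\infty\le M$ and ends at a parameter representing $q$.*

*(b) Every $\varepsilon$-escape from $\theta_0$ has at least $2^k$ steps.*

*(c) Every path from $\theta_0$ to a higher likelihood on which $\ell_q\ge\ell_q(\theta_0)-\varepsilon$ has length at least $(2^k-1)/60$. If it is polygonal, it has at least $2^{k-10}$ segments.*

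Parts (b) and (c) put no bound on the parameters. Bandwidth at most $M$ means that the vertices can be numbered so that adjacent numbers differ by at most $M$. Exact inference therefore takes $O(k)$ arithmetic operations.

Hidden degree four is optimal, by Theorem 2 below. The exponential order in (b) is also optimal. With $n$ parameters, the box in (a) is covered by $\lceil120M\rceil^n$ cubes of side $1/60$. A shortest $\varepsilon$-escape inside the box has at most two points in each cube. Thus any trap satisfying (a) has an $\varepsilon$-escape with $2^{O(n)}$ steps.

## 2 Short exits at hidden degree three

Write $x_S=\prod_{i\in S}x_i$. Let $K_h(S)$ be the Walsh coefficient of $x_S$ in $g_h$, and put $K(S)=\sum_hK_h(S)$. As in [1], replacing $a_i$ by $\alpha_i=a_i+K(\{i\})$ is a smooth change of coordinates, and

$$\log p_\theta(x)=\text{const}+\alpha\cdot x+\sum_{|S|\ge2}K(S)x_S. \tag{1}$$

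We call the coefficients with $|S|\ge2$ *interactions*.

**Theorem 2.** *Consider any allowed graph with hidden degrees at most three.*

*(a) For every law $q$, every trap $\theta$ is nonstrict and has an exit of length at most $2\|\theta\|_\infty+1$. This exit moves only the parameters of one hidden unit and the biases of its neighbors.*

*(b) The laws $q$ admitting a trap form a Lebesgue-null subset of the probability simplex.*

### 2.1 Units with at least two nonzero weights

Put $R(f)=\mathbb E_qf-\mathbb E_{p_\theta}f$ and $\tau_h=\tanh(c_h+w_h\cdot x)$. The derivatives of $\ell_q$ in $a_i$, $c_h$ and $w_{hi}$ are $R(x_i)$, $R(\tau_h)$ and $R(\tau_hx_i)$. Let $I_h=\{i:w_{hi}\ne0\}$. Call $h$ *fitted* if $R$ annihilates every function of the spins in $N(h)$.

We use one observation repeatedly. If $\theta$ is a local maximum, then every sufficiently close parameter with the same visible law is a local maximum. It is therefore critical, with the same $R$.

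**Lemma 3.** *If $|I_h|\le3$, the functions $1,\tau_h,x_i,\tau_hx_i$ $(i\in I_h)$ span all functions of the spins in $I_h$.*

*Proof.* Multiply by the positive function $\cosh(c_h+w_h\cdot x)$. The span becomes that of $e^{\pm w_h\cdot x}$ and $x_ie^{\pm w_h\cdot x}$. It contains $\prod_{i\in I_h}e^{\chi_iw_{hi}x_i}$ whenever the sign vector $\chi$ differs from a constant vector in at most one place. For $|I_h|\le3$ this covers all sign vectors. These products form a basis, since each $w_{hi}$ is nonzero. $\square$

So at a critical point $R$ annihilates all functions of the spins in $I_h$. Also, the map from $(c_h,(w_{hi})_{i\in I_h})$ to the interactions of $h$ on subsets of $I_h$ is a submersion.

**Lemma 4.** *At a local maximum, a unit of degree at most three with $|I_h|\ge2$ is fitted.*

*Proof.* By Lemma 3, only the case $I_h=\{1,2\}$, $N(h)=\{1,2,3\}$ remains. Put $u=e^{c_h+w_{h1}x_1}$, $v=e^{w_{h2}x_2}$, $u'=1/u$, $v'=1/v$ and $F=uv+u'v'$. For small $s$,

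$$F=(u+su')v+u'(v'-sv)=u(v+sv')+(u'-su)v'$$

gives two decompositions $F=P+P'$ into positive product functions. For either one,

$$F=2\sqrt{PP'}\,\cosh\big(\tfrac12\log(P/P')\big),$$

and both $\log PP'$ and $\log(P/P')$ are affine in $(x_1,x_2)$. The decomposition thus defines a nearby parameter with the same visible law, at which $\tau_h=(P-P')/F$.

Criticality in $a_3$ and $w_{h3}$ gives $R(x_3P/F)=R(x_3P'/F)=0$. Varying $s$, we obtain $R(x_3f/F)=0$ for $f=uv,\ u'v',\ u'v,\ uv'$. These four functions form a basis of the functions of $(x_1,x_2)$. Together with Lemma 3, this shows that $h$ is fitted. $\square$

### 2.2 The exit

Let $\theta$ be a trap. If all units were fitted, then $R(\log p_{\theta'})=0$ for every $\theta'$. This would give $\ell_q(\theta')-\ell_q(\theta)=-\mathrm{KL}(p_\theta\|p_{\theta'})\le0$, contrary to nonglobality. Hence some $h$ is not fitted, and $|I_h|\le1$ by Lemma 4.

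This unit has no interactions. Varying $c_h$ with $\alpha$ fixed preserves the law, so the trap is nonstrict. Scaling $(c_h,w_h)$ linearly to zero with $\alpha$ fixed also preserves the law. During this scaling at most three raw coordinates move, each with speed at most $\|\theta\|_\infty$. The length is at most $\sqrt3\,\|\theta\|_\infty$.

Now switch $h$ on again, still with $\alpha$ fixed. If $f=\sum_{|S|\ge2}K_h(S)x_S$, the gain in likelihood is

$$\mathbb E_qf-\log\mathbb E_{p_\theta}e^f=R(f)+O(\|f\|_\infty^2).$$

Suppose that $R(x_S)\ne0$ for a pair $S\subseteq N(h)$. Put weights $(s,\pm s)$ on that pair. With the appropriate sign, the gain is $|R(x_S)|s^2+O(s^4)$.

Otherwise $N(h)=\{1,2,3\}$ and $R(x_1x_2x_3)\ne0$. Take $c_h=s$ and $w_h=(s^2,s^2,\pm s^2)$. Since $\log\cosh z=z^2/2-z^4/12+\cdots$, the pair interactions are $O(s^4)$ and the triple interaction is $\mp2s^7+O(s^9)$. With the appropriate sign, the gain is $2|R(x_1x_2x_3)|s^7+O(s^8)$.

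In both cases the gain is analytic in $s$, so it increases on a short interval $[0,s_0]$. This proves Theorem 2(a).

### 2.3 The exceptional data

Keep the same unit $h$. If $I_h$ is empty, make one weight slightly nonzero with $\alpha$ fixed. We may thus assume that $I_h=\{1\}$. Since $h$ is not fitted, it has another neighbor, say $2$. The function $\tau_h$ is a nonconstant function of $x_1$, so criticality in $a_2$ and $w_{h2}$ gives $R(x_1x_2)=0$.

Let $\mathcal A$ consist of all singletons and all nonempty subsets of the sets $I_{h'}$. We claim that $\{1,2\}\notin\mathcal A$. Otherwise $\{1,2\}\subseteq I_{h'}$ for some $h'\ne h$. Make $w_{h2}$ slightly nonzero, and cancel the resulting interaction using the submersion at $h'$. This gives a nearby local maximum with the same law and $|I_h|=2$, contradicting Lemma 4.

The law $p_\theta$ lies in the $|\mathcal A|$-dimensional exponential family with statistics $x_S$, $S\in\mathcal A$. The vector $q-p_\theta$ is orthogonal to these statistics, to $1$ and to $x_1x_2$. Hence $q$ lies in a smooth image, depending only on $\mathcal A$, of a space of dimension

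$$|\mathcal A|+\big(2^{|V|}-|\mathcal A|-2\big)=2^{|V|}-2.$$

There are finitely many families $\mathcal A$, which proves Theorem 2(b).

## 3 A hidden unit with four neighbors

In this section there is one hidden unit, with neighbors $1,2,3,4$. We drop the subscript $h$ and write $K(12)$ for $K_h(\{1,2\})$. Set

$$t=\frac{\log3}{2},\qquad \gamma=\frac1{12},\qquad b=54^{-8}.$$

Since $\log\cosh$ is 1-Lipschitz, $|K(S)|\le|w_i|$ for $i\in S$. For the same reason, one step of an $\varepsilon$-escape changes each coefficient of the unit by at most $5/60=\gamma$.

### 3.1 Three ways to carry an interaction

In each of the following modes we prescribe one or two interactions, called *loads*. The parameters depend continuously on the loads.

*Pair mode* carries any real load $J$ on a pair $\{i,j\}$. Take $w_i=r\ge0$ and $w_j=r\,\mathrm{sign}J$, where $\cosh2r=e^{2|J|}$, and set the other parameters to zero. Then $g=|J|+Jx_ix_j$. A unit of degree two can also use this mode.

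*Triple mode* carries any load $J\ge0$ on $234$. Take $w_1=0$ and $w_2=w_3=w_4=-c=r\ge0$. Then

$$K(234)=\frac18\log\frac{\cosh^42r}{\cosh4r},$$

which increases strictly from $0$ to $\infty$. The only other interactions are on pairs inside $234$.

*Fork mode* carries any two loads in $[0,t]$ on $12$ and $13$. Take $c=w_4=0$ and $w_1=3t$. Taking half the difference of $g$ in $x_1$ gives

$$K(12)\pm K(13)=\operatorname{atanh}\big(\tanh(3t)\tanh(w_2\pm w_3)\big).$$

These equations determine $w_2$ and $w_3$, because $2t<3t$. The function $g$ is even, so its only other interaction is on $23$.

At zero loads, the first two modes have all parameters zero. Fork mode then has only $w_1$ nonzero, and $w_1$ can be moved to zero without creating an interaction. An unloaded unit can therefore change mode freely.

### 3.2 Interactions that exclude each other

The next lemma must hold for arbitrarily large parameters, since large weights could otherwise create shortcuts.

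**Lemma 5.** *There is $\delta\in(0,1/25]$ with the following property. Suppose that $|K(S)|\le\delta$ for*

$$S=14,\ 124,\ 134,\ 1234,\ 123. \tag{2}$$

*Then each of the pairs $(K(12),K(34))$, $(K(12),K(234))$ and $(K(13),K(234))$ has an entry of absolute value less than $\gamma$.*

*Proof.* Otherwise there is a sequence of parameters along which the five coefficients tend to zero, while both entries of one fixed pair have absolute value at least $\gamma$. In particular $|w_1|,|w_4|\ge\gamma$.

Fix $(x_2,x_3)$ and put $s=c+w_2x_2+w_3x_3$. The coefficient of $x_1x_4$ in the restricted function is

$$J=K(14)+K(124)x_2+K(134)x_3+K(1234)x_2x_3,$$

which tends to zero. The identity $2\cosh(s+r)\cosh(s-r)=\cosh2s+\cosh2r$ gives

$$\tanh2J=\frac{\tanh2w_1\,\tanh2w_4}{1+\cosh2s/(\cosh2w_1\cosh2w_4)}.$$

The numerator is bounded away from zero. Hence $|s|-|w_1|-|w_4|\to\infty$ for each $(x_2,x_3)$.

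Pass to a subsequence on which the function $\chi(x_2,x_3)=\mathrm{sign}\,s$ is fixed. Then

$$g=|s|+\chi(x_2,x_3)(w_1x_1+w_4x_4)-\log2+o(1).$$

Consequently $K(S\cup\{i\})=\widehat\chi(S)w_i+o(1)$ for $S\subseteq\{2,3\}$ and $i\in\{1,4\}$.

Since $K(123)\to0$, we have $\widehat\chi(23)=0$, and so $K(234)\to0$. The identity $\chi^2=1$ now gives $\widehat\chi(2)\widehat\chi(3)=0$. Thus $K(12)\to0$ or $K(34)\to0$. Every one of the three pairs has an entry tending to zero, a contradiction. $\square$

### 3.3 A loaded unit cannot gain from a weak correlation

Suppose that $3$ and $4$ have no other hidden neighbor. Write $\xi=(x_1,x_2)$ and $(y,z)=(x_3,x_4)$. The law of $(y,z)$ given all other visible spins is

$$p(y,z\mid\xi)\propto e^{a_3y+a_4z}\cosh(c+w\cdot x).$$

Let $\nu$ be any law on $\xi$ whose four probabilities are at least $b$, and put

$$\Gamma(\rho)=\sum_\xi\nu(\xi)\sum_{y,z}\frac{1+\rho yz}{4}\log\big(4p(y,z\mid\xi)\big).$$

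**Lemma 6.** *There is an absolute constant $\rho_0\in(0,1/8]$ such that $|K(12)|\ge\gamma$ implies $\Gamma(\rho)\le0$ for $0\le\rho\le\rho_0$.*

*Proof.* Suppose that $\Gamma(\rho)>0$. The quantity $\Delta(\rho)-\Gamma(\rho)$ is the $\nu$-average of $\mathrm{KL}\big((1+\rho yz)/4\,\|\,p(\cdot\mid\xi)\big)$. Each of these divergences is therefore less than $\Delta(\rho)/b$. For small $\rho_0$, Pinsker's inequality gives $p(y,z\mid\xi)\ge1/8$ everywhere.

Conditioning on the hidden spin writes

$$p(\cdot\mid\xi)=\beta(\xi)P_++(1-\beta(\xi))P_-,$$

where the product laws $P_\pm$ do not depend on $\xi$. We claim that

$$\max\beta-\min\beta\ge\gamma/128. \tag{3}$$

Fix $(y,z)$ and let $\pi(\xi)=\beta(\xi)P_+(y,z)/p(y,z\mid\xi)$. Then

$$|\pi(\xi)-\pi(\xi')|=\frac{P_+(y,z)P_-(y,z)\,|\beta(\xi)-\beta(\xi')|}{p(y,z\mid\xi)\,p(y,z\mid\xi')}\le64\,|\beta(\xi)-\beta(\xi')|.$$

If (3) fails, $\pi$ varies by less than $\gamma/2$. One of $\pi$ and $1-\pi$ then stays above $1/4$, and its logarithm varies by less than $2\gamma$. With $s=c+w\cdot x$ we have

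$$g=s-\log(2\pi(\xi))=-s-\log(2-2\pi(\xi)).$$

So for every fixed $(y,z)$, the coefficient of $x_1x_2$ in $g$ has absolute value less than $\gamma$. Averaging contradicts $|K(12)|\ge\gamma$. This proves (3).

Let $\mu(\xi)\in\mathbb R^2$ be the mean of $p(\cdot\mid\xi)$, and let $d$ be the difference of the means of $P_+$ and $P_-$. By (3), $\max_\xi|\mu(\xi)|\ge\gamma|d|/256$. Also

$$\mathbb E_p[yz\mid\xi]=\mu_1\mu_2+\beta(1-\beta)d_1d_2\le|\mu|^2/2+|d|^2/8.$$

Apply $\log(1+u)\le u-u^2/6$, valid on $(-1,3]$, to

$$u=4p(y,z\mid\xi)-1=\mu_1y+\mu_2z+\mathbb E_p[yz\mid\xi]\,yz.$$

The inner sum in $\Gamma(\rho)$ is at most

$$\rho\Big(\frac{|\mu|^2}2+\frac{|d|^2}8\Big)-\frac{1-\rho}6|\mu|^2\le\frac{\rho|d|^2}8-\frac{|\mu|^2}{12}.$$

Hence $\Gamma(\rho)\le\big(\rho/8-b\gamma^2/(12\cdot256^2)\big)|d|^2$. This is nonpositive for small $\rho_0$, a contradiction. $\square$

From now on fix a rational $\rho\in(0,\rho_0/2]$. Since $\Gamma$ is affine,

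$$|K(12)|\ge\gamma\quad\Longrightarrow\quad\Gamma(\rho)=\tfrac12\Gamma(0)+\tfrac12\Gamma(2\rho)\le\tfrac12\Gamma(0). \tag{4}$$

## 4 Joining the units along a formula

Let $\Phi$ be a formula in conjunctive normal form, each clause having at most three literals on distinct variables. Choose $m\ge1$ literals as *goals*. We treat each goal as a one-literal clause that does not belong to $\Phi$. Assume that every literal occurs at most twice in the clauses and goals together. A *walk* is a sequence of solutions of $\Phi$ in which consecutive members differ in one variable.

### 4.1 The graph and the data

The visible vertices are:

- a triple $S_v=\{A_v,B_v,D_v\}$ for each variable $v$;
- a vertex $U_\lambda$ for each literal $\lambda$;
- a pair $S_C=\{Y_C,Z_C\}$ for each clause or goal $C$.

For $\lambda\in\{v,\bar v\}$, the first occurrence of $\lambda$ has the *port* $\{U_\lambda,A_v\}$. The second occurrence, if there is one, has the port $\{U_\lambda,B_v\}$. The hidden units are as follows.

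| Unit | One for each | Neighbors, in the order $1,2,3,4$ |
|---|---|---|
| Switch $H_\lambda$ | literal $\lambda\in\{v,\bar v\}$ | $U_\lambda,\ A_v,\ B_v,\ D_v$ |
| Wire | occurrence of $\lambda$ in $C$ | $U_\lambda$, the other port vertex, $Y_C,\ Z_C$ |
| Helper | pair inside some $S_v$ | that pair only |

Hidden degrees are at most four and visible degrees at most six. A visible set of size at least two lies in at most three hidden neighborhoods.

Let $\mathcal F$ consist of the triples $S_v$, all ports, and the pairs $S_C$ with $C\in\Phi$. For a switch or wire, the five sets (2) are not in $\mathcal F$ and lie in no other hidden neighborhood. Define

$$p_0(x)\propto\exp\Big\{t\sum_{S\in\mathcal F}x_S\Big\},\qquad q(x)=p_0(x)\prod_{\text{goals }G}(1+\rho x_{S_G}),\qquad \ell_0=\mathbb E_q\log p_0.$$

The spins of the goal pairs are uniform and independent of everything else under $p_0$. Thus $q$ is a probability law and $\mathrm{KL}(q\|p_0)=m\Delta(\rho)$. Its probabilities are positive and rational, since $e^{2t}=3$.

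Each vertex lies in at most three members of $\mathcal F$, so one spin flip changes $p_0$ by a factor of at most $27$. Under $p_0$, every state of at most eight spins therefore has probability at least $b$, conditionally on all other spins.

### 4.2 From walks to flat paths

Put every wire in pair mode on $12$ or $34$, and every switch in triple or fork mode. Suppose that the loads lie in $[0,t]$, sum to $t$ on each member of $\mathcal F$, and vanish elsewhere. The only unwanted interactions are on pairs inside the triples $S_v$. Cancel them with the helpers and set $\alpha=0$. By (1), the visible law is $p_0$. All parameters depend continuously on the loads and are bounded by an absolute constant.

For a solution $\sigma$, let $\theta^\sigma$ be the parameter obtained by placing loads $t$ as follows.

- If $\lambda$ is false, its switch carries its triple and its wires carry their ports.
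- If $\lambda$ is true, its switch is in fork mode and carries its ports.
- The pair of each clause of $\Phi$ is carried by the wire of its first true literal. The remaining wires of true literals are unloaded.

**Lemma 7.** *If a walk joins $\sigma$ to $\sigma'$, then a path of constant visible law $p_0$ joins $\theta^\sigma$ to $\theta^{\sigma'}$. If all goals are true in $\sigma'$, then a path of increasing likelihood joins $\theta^{\sigma'}$ to a parameter representing $q$. All coordinates on both paths are bounded by an absolute constant.*

*Proof.* One unit *hands* a set to another when their loads on it move through $((1-s)t,st)$, $0\le s\le1$. Consider one flip, in which $\lambda$ becomes false. Every clause of $\Phi$ has a literal that is true both before and after the flip. Perform these moves in order.

1. Hand each clause pair carried by a wire of $\lambda$ to the wire of such a literal.
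2. Hand the ports of $\lambda$ from $H_\lambda$ to their wires.
3. Hand the triple from $H_{\bar\lambda}$ to $H_\lambda$.
4. Hand the ports of $\bar\lambda$ from their wires to $H_{\bar\lambda}$.
5. Hand each clause pair to the wire of its first true literal.

Units change mode only while unloaded, so the law remains $p_0$.

If all goals are true, the goal wires are unloaded. Raise their loads on the goal pairs from $J=0$ to $J=\operatorname{atanh}\rho$. The likelihood is $\ell_0+m(\rho J-\log\cosh J)$, which increases on this interval. The final law is $q$. $\square$

### 4.3 Two bounds that do not depend on the formula

Call $\theta$ *locked* if every goal wire has a coefficient of absolute value at least $\gamma$ on its port.

**Lemma 8.** *If $\theta$ is locked, then $\ell_q(\theta)\le\ell_0-\frac12\mathrm{KL}(p_0\|p_\theta)$.*

*Proof.* Let a prime denote the marginal on the spins outside the goal pairs. Then $q'=p_0'$. Given those spins, the goal pairs are independent under $p_\theta$, and each has a conditional law as in Section 3.3. Define $\Gamma_G$ by taking for $\nu$ the law of the port of $G$ under $p_0$. Then

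$$\ell_q(\theta)-\ell_0=-\mathrm{KL}(p_0'\|p_\theta')+\sum_G\Gamma_G(\rho),$$

$$-\mathrm{KL}(p_0\|p_\theta)=-\mathrm{KL}(p_0'\|p_\theta')+\sum_G\Gamma_G(0).$$

Apply (4) to each goal, and use $\mathrm{KL}(p_0'\|p_\theta')\ge0$. $\square$

If all goals are false in $\sigma$, then a neighborhood of $\theta^\sigma$ is locked, because $t>\gamma$. Hence $\theta^\sigma$ is a local maximum in the full parameter space.

**Lemma 9.** *There is an absolute constant $\varepsilon>0$ such that $\mathrm{KL}(p_0\|p_\theta)\le2\varepsilon$ implies*

$$|K(S)-t\,\mathbf 1_{\{S\in\mathcal F\}}|\le\delta\qquad\text{whenever }|S|\ge2.$$

*Proof.* The quantity to be bounded is the coefficient of $x_S$ in $f=\log(p_\theta/p_0)$. It vanishes unless $S$ lies in a hidden neighborhood. Let $W$ be the union of the hidden neighborhoods containing $S$, so that $|W|\le8$. Every superset of $S$ with a nonzero coefficient in $f$ lies inside $W$. Fixing the spins outside $W$ therefore leaves the coefficient of $x_S$ unchanged.

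By the chain rule, we can fix those spins so that the divergence between the two conditional laws on $W$ is at most $2\varepsilon$. By Pinsker's inequality, their probabilities differ by at most $\sqrt\varepsilon$. Those under $p_0$ are at least $b$. For small $\varepsilon$, the logarithm of their ratio is thus bounded by $\delta$ in absolute value. This logarithm differs from the restriction of $f$ by a constant. $\square$

This is the constant $\varepsilon$ of Theorem 1.

### 4.4 From escapes to walks

Put $\kappa_v(\theta)=K_{H_v}(S_v)$. To any parameter associate the assignment in which $v$ is true exactly when $\kappa_v<1/5$. The assignment of $\theta^\sigma$ is $\sigma$.

**Lemma 10.** *Suppose that all goals are false in the solution $\sigma$. Let $\sigma_0,\dots,\sigma_T$ be the assignments of an $\varepsilon$-escape from $\theta^\sigma$. There is $i_*\le T$ such that some goal is true in $\sigma_{i_*}$, and $\sigma_0,\dots,\sigma_{i_*}$ becomes a walk when the variables that change at each step are flipped one at a time.*

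*Proof.* By Lemma 8, $\theta_T$ is not locked. Let $i_*\ge1$ be the first index at which some goal wire has a port coefficient of absolute value less than $2\gamma$. Coefficients move by at most $\gamma$ per step, so $\theta_0,\dots,\theta_{i_*}$ are all locked.

Fix $i\le i_*$. Lemma 8 gives $\mathrm{KL}(p_0\|p_{\theta_i})\le2\varepsilon$. By Lemma 9, $K(S)\ge t-\delta>1/2$ for all $S\in\mathcal F$. Also, Lemma 5 applies to every switch and wire, since no other unit contributes to its five sets (2).

Let $L_i$ be the set of literals whose switch has a coefficient at least $\gamma$ on one of its ports. A port receives contributions only from its switch and its wire. So if a wire has a port coefficient of absolute value less than $2\gamma$, its literal lies in $L_i$. In particular, $L_{i_*}$ contains a goal.

For each $C\in\Phi$, one of its at most three wires has a coefficient greater than $1/6$ on $S_C$. By Lemma 5, the port coefficient of that wire has absolute value less than $\gamma$. Hence $L_i$ meets every clause of $\Phi$.

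Finally, let $\lambda\in L_i$ be a literal of $v$. Lemma 5 gives $|K_{H_\lambda}(S_v)|<1/12$, and therefore $K_{H_{\bar\lambda}}(S_v)>5/12$. One step later these coefficients are still below $1/6$ and above $1/3$, respectively. Thus $\lambda$ is true in $\sigma_i$, and in $\sigma_{i+1}$ if $i<T$. Every intermediate assignment makes all of $L_i$ true and is a solution. $\square$

## 5 A doubling counter and a hardness consequence

### 5.1 Proof of Theorem 1

For each *level* $j=0,\dots,k$, take variables $u_{j,1},\dots,u_{j,7}$ and clauses $(u_{j,r}\vee\bar u_{j,r+1})$ for $1\le r\le6$. In a solution, the true variables of level $j$ form an initial segment, of length $n_j\in\{0,\dots,7\}$. For $j\ge1$ add

$$(\bar u_{j,2}\vee u_{j,3}\vee\bar u_{j-1,1}),\qquad(\bar u_{j,4}\vee u_{j,5}\vee u_{j-1,7}),\qquad(\bar u_{j,6}\vee u_{j,7}\vee\bar u_{j-1,1}).$$

These clauses say that

$$n_j\in\{2,6\}\Rightarrow n_{j-1}=0,\qquad n_j=4\Rightarrow n_{j-1}=7. \tag{5}$$

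Add variables $z_1,\dots,z_k$ with clauses $(\bar z_1\vee u_{k,7})$ and $(\bar z_{i+1}\vee z_i)$ for $1\le i<k$. The goals are $z_1,\dots,z_k$. Every literal occurs at most twice, counting the goals.

The graph of Section 4.1 is connected and has $O(k)$ vertices. List its vertices level by level, followed by those belonging to $z_1,\dots,z_k$. Edges join equal or consecutive groups of bounded size, so the bandwidth is bounded. Let $\sigma$ be the all-false solution, and put $\theta_0=\theta^\sigma$.

A *crossing* of level $j$ is a stretch of a walk in which $n_j$ passes from $0$ to $7$ or from $7$ to $0$. Suppose that all levels below $j$ are at $0$, and that either $j=k$ or $n_{j+1}\notin\{2,4,6\}$. We claim that level $j$ can be crossed in either direction, with the higher levels fixed and the lower levels restored to $0$.

This is clear for $j=0$. For $j\ge1$, raise $n_j$ to $3$ and cross level $j-1$ upward. Then raise $n_j$ to $5$, cross level $j-1$ downward, and raise $n_j$ to $7$. Reversing this walk gives the other direction.

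After crossing level $k$, set $z_1,\dots,z_k$ true in order. Lemma 7 now gives the path in (a). By Lemma 8, $\theta_0$ is a local maximum. Since $q$ is representable, it is a trap with deficit $k\Delta(\rho)$.

Conversely, a walk from $\sigma$ that makes a goal true contains a crossing of level $k$. During a crossing of level $j\ge1$, the value $n_j$ visits $2,4,6$ in that order or its reverse. By (5), $n_{j-1}$ equals $0,7,0$ at those times. The crossing therefore contains two nonoverlapping crossings of level $j-1$. It follows that $v=u_{0,1}$ is flipped at least $2^k$ times. In Lemma 10, each step flips $v$ at most once. This proves (b).

A path as in (c) of length $L$ yields an $\varepsilon$-escape with $\lceil60L\rceil$ steps, which gives the length bound.

Along a line segment, $16\kappa_v=\log(E_+/E_-)$, where each of $E_\pm$ is a product of eight hyperbolic cosines of affine functions. Hence $E_+-e^{16/5}E_-$ is a linear combination of at most $2^9$ real exponentials. By Rolle's theorem, it vanishes identically or has fewer than $2^9$ real zeros. The truth value of $v$ thus changes fewer than $2^{10}$ times on each segment. Subdividing a polygonal path into an $\varepsilon$-escape shows that it has at least $2^{k-10}$ segments. $\square$

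A form of (b) survives perturbation of the data. If $|q'/q-1|\le\eta$ pointwise, then $|\ell_{q'}-\ell_q|\le\eta|\ell_q|$. Take $\eta$ small, depending on $k$. Consider a sequence from $\theta_0$, with the same bound on its steps, that under $q'$ never loses more than $\varepsilon/2$ and finally gains at least $\varepsilon$. It is an $\varepsilon$-escape for $q$, so it has at least $2^k$ steps.

### 5.2 Deciding whether an exit exists

**Theorem 11.** *There is an absolute constant $M'$ for which the following problem is PSPACE-hard. The input is an allowed graph with hidden degrees at most four and bandwidth at most $M'$, a sample of size at most $M'$, and a trap whose coordinates lie in a fixed finite set. One must distinguish the case in which some exit ends at a global maximum from the case in which there is no $\varepsilon$-escape, and hence no exit.*

*Proof.* We use nondeterministic constraint logic [3]. The edges of a cubic graph are oriented. An OR vertex requires at least one incoming edge. An AND vertex requires its distinguished edge, or both of its other edges, to be incoming. Van der Zanden [4, Theorem 9] proved that, on such graphs of bandwidth at most a fixed constant, it is PSPACE-complete to decide whether two legal orientations are joined through legal orientations by single-edge reversals.

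Use one variable for each edge, ordered $v_1,\dots,v_n$ by the position of the earlier endpoint. An OR vertex gives one clause of size three, and an AND vertex gives two clauses of size two. In the resulting formula $\Psi$, each literal occurs at most twice, and the indices within a clause differ by a bounded amount. Let $\sigma$ and $\sigma'$ be the two given solutions, and let $\lambda_i$ be the literal of $v_i$ that is true in $\sigma'$.

Replace the occurrences of $\lambda_i$ by a new variable $y_i$. Add new variables $z_i$ and the clauses

$$(\bar y_i\vee\lambda_i),\qquad(\bar z_i\vee\lambda_i),\qquad(\bar z_i\vee z_{i-1}),$$

the last only for $i\ge2$. Take $z_n$ as the only goal. The assumptions of Section 4 hold, and grouping by index shows that the bandwidth is bounded. Extend $\sigma$ by giving $y_i$ the value of $\lambda_i$ and making all $z_i$ false. Then $\theta^\sigma$ is a local maximum. It is a trap by Lemma 7, since $\sigma'$ extends to a solution with all $y_i$ and $z_i$ true. Each of its coordinates is determined by a bounded local pattern.

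A walk reaching the goal projects to a walk from $\sigma$ to $\sigma'$ in $\Psi$. Conversely, lift a walk in $\Psi$ by making $y_i$ true just after $\lambda_i$ becomes true, and false just before $\lambda_i$ becomes false. The intermediate assignments are solutions, because across a flip every clause of $\Psi$ has a true literal on another variable. At $\sigma'$, set $z_1,\dots,z_n$ true in order. Lemmas 7 and 10 give the two cases.

It remains to bound the sample. The law $q$ is a product over blocks, with five vertices for each variable and two for each clause or goal. Only boundedly many block laws occur, and all are rational. Give all blocks with the same law one common random value, independently for different laws. The result is an empirical law of bounded sample size. Each hidden neighborhood meets at most one block of each size, so its marginal is unchanged. The likelihood depends on the data only through these marginals. $\square$

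## 6 Scope, prior work and verification

The closest work is [1]. It constructs traps on trees of hidden degree three and observes that they need no energy barrier. It makes no claim about robustness to the data or about lower bounds for training. We took from it the Walsh coordinates, the weakly correlated pair of leaves, and the idea of bounding conditional likelihoods separately. As reported there, [2] shows that hidden degree two admits no traps and gives a trap with four inputs. Theorems 1 and 2 place the next transition between degrees three and four.

Lemma 3 is a form of the known description of the singular locus of the two-class latent model; see Allman et al. [5, Proposition 6]. Their proof also uses the nonunique factorization of a $2\times2$ table that appears in Lemma 4. Flat families of critical points that change from optima to saddles were studied for perceptrons by Fukumizu and Amari [6]. The description of sparse RBMs through their interactions is standard. Bresler et al. [7] use it to derive conditional hardness of learning from noisy parity, with a running-time exponent that grows with the hidden degree.

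The existence of monotone escape paths is a common criterion for a benign landscape; see Venturi, Bandeira and Bruna [8]. Furman et al. [9] show that tree tensor networks with realizable targets meet this criterion while containing hard parity targets, whose difficulty they relate to degenerate saddles. Theorem 1 exhibits a different obstruction, the length of the path. Jarre [10] proved an exponential bound on the number of segments of a descent path for Nesterov's Chebyshev–Rosenbrock polynomial. Exponentially long walks and PSPACE-completeness for Boolean solution graphs are due to Gopalan et al. [11], with closely related results in [3, 4]. Our counter is a routine construction of that kind. The contribution here is to realize such walks as exactly flat paths of an RBM likelihood at the least possible hidden degree, with no shortcut through large weights or small losses.

The lower bounds do not apply to methods that jump across regions of low likelihood or accept losses greater than $\varepsilon$. The data of Theorem 1 are easy to fit directly. We do not claim that random initialization reaches the displayed trap, that every trap of these machines has an exit, or that long exits occur on trees. The constants $\rho$ and $\varepsilon$ are not optimized. Theorem 2 concerns finite parameters, and its exit need not reach a global maximum.

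The proofs use no computer calculations. Apart from standard analysis and information inequalities, the only external result used is [4, Theorem 9], and it is needed only for Theorem 11.
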